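\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}

\newcommand{\alg}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\FLew}{\ensuremath{\mathrm{FL_{ew}}}}
\newcommand{\SAT}{\ensuremath{\mathrm{SAT}}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\coNP}{\ensuremath{\mathrm{coNP}}}
\newcommand{\PSPACE}{\ensuremath{\mathrm{PSPACE}}}
\newcommand{\Z}{\ensuremath{\mathbb{Z}}}
\newcommand{\R}{\ensuremath{\mathbb{R}}}
\newcommand{\M}{\ensuremath{\mathcal{M}}}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\Den}{Den}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\supp}{supp}
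\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{A trichotomy for term satisfiability\\ in finitely presented MV-algebras and BL-algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A term is \emph{satisfiable} in an $\FLew$-algebra if some assignment gives it the value $1$.
Hanikov\'a and Savick\'y showed that this problem is $\NP$-hard in every nontrivial algebra and,
by counting, that it is undecidable in many MV-algebras.
We determine its complexity in every nontrivial finitely presented MV-algebra and, more generally,
in every nontrivial finitely presented BL-algebra.
The problem is $\NP$-complete, $\PSPACE$-complete, or $\Sigma_1$-complete, according as the least dimension
of the maximal spectrum of an MV-algebra with the same satisfiable terms is zero, one, or greater.
Among these algebras, $\PSPACE$-completeness occurs with one generator,
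and undecidability occurs with three generators but not with two.
The proof reduces satisfiability to the existence of a continuous map between polyhedra
that respects certain arithmetical data.
We also answer the two questions left open by Hanikov\'a and Savick\'y.
\end{abstract}

\section{Introduction}

This work is concerned with the difficulty of solving equations in a fixed algebra of many-valued logic.
Following Hanikov\'a and Savick\'y \cite{HS}, we write $\SAT(\alg{A})$ for the set of terms that take the value $1$
under some assignment in an $\FLew$-algebra $\alg{A}$. Terms contain no constants other than $0$ and $1$.
Any finite system of equations can be expressed by a single term, so $\SAT(\alg{A})$ is the problem of
solving such systems in $\alg{A}$. The question is how its complexity depends on the algebra.

Earlier results lie at two extremes.
Mundici \cite{Mundici87} proved that satisfiability in the standard MV-algebra is $\NP$-complete.
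The same holds for the standard G\"odel and product algebras \cite{Hajek} and for the consistent axiomatic extensions
of {\L}ukasiewicz logic \cite{CH}; recent work treats unbounded {\L}ukasiewicz logic \cite{HJ}
and maximum satisfiability \cite{HMV}.
At the other extreme, \cite{HS} exhibits continuum many satisfiability problems of MV-algebras, so most of them are undecidable.
These algebras are built from arbitrary sets of primes, and their undecidability is inherited from those sets.

Finitely presented algebras leave no room for such a coding.
They are the Lindenbaum algebras of finite theories: if $\alg{A}$ is presented by a term $\theta$, then
$\varphi\in\SAT(\alg{A})$ says that some substitution instance of $\varphi$ follows from $\theta$.
In other respects, nontrivial finitely presented MV-algebras are computationally alike.
Their word problems are decidable, their tautologies are $\coNP$-complete,
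and their positively satisfiable terms are $\NP$-complete (\cite{CH} and \cite[Section 6]{HS}).

Full satisfiability separates them into three classes.
For an MV-algebra $\alg{B}$, let $\Max(\alg{B})$ be its maximal spectrum.
The \emph{satisfiability dimension} $\sd(\alg{A})$ is the least covering dimension of $\Max(\alg{B})$,
where $\alg{B}$ ranges over all MV-algebras with $\SAT(\alg{B})=\SAT(\alg{A})$.
Our main result, Theorem \ref{th:main}, says that for a nontrivial finitely presented MV-algebra or BL-algebra $\alg{A}$,
\begin{itemize}
\item if $\sd(\alg{A})=0$, then $\SAT(\alg{A})$ is $\NP$-complete;
\item if $\sd(\alg{A})=1$, then $\SAT(\alg{A})$ is $\PSPACE$-complete;
\item if $\sd(\alg{A})\geq 2$, then $\SAT(\alg{A})$ is $\Sigma_1$-complete, hence undecidable.
\end{itemize}
The examples are small. The MV-algebra with one generator $x$ and the relations $x^2\approx 0$, $(\neg x)^3\approx 0$
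belongs to the second class. The McNaughton functions on the surface of a suitable tetrahedron form an algebra of the third.

The proof uses the duality between finitely presented MV-algebras and rational polyhedra \cite{MS,Mundici11},
under which a satisfying assignment is a piecewise linear map with integer coefficients.
It builds on three earlier developments.

Je\v r\'abek \cite{Jerabek10,Jerabek13} proved that the universal theory of free MV-algebras is $\PSPACE$-complete,
by relating it to connectivity in unions of \emph{anchored} polytopes, those whose affine hull contains an integer point.
This is the closest complexity result. Its lower bound uses negated equations; term satisfiability in free algebras is classical.
Our strata are an iterated version of his notion, with arbitrary denominators, and our algorithm is modelled on his.

Cabrer \cite{Cabrer}, continuing work with Mundici \cite{CM}, characterized finitely generated projective MV-algebras
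by turning a continuous retraction of a cube into one with integer coefficients.
Theorem \ref{th:principle} is a result of this kind for arbitrary sources and targets.

Finally, it is classical that the word problem for groups reduces to the problem of extending a continuous map;
see \cite{CKMVW} for this and for stronger results, and \cite{GK} for a related reduction in distributed computing.
These reductions prescribe boundary data, which a term without parameters cannot do directly.
They are also free to choose the source space, whereas we must treat every algebra with $\sd(\alg{A})\geq2$.
We do so by a minimality argument together with covering spaces.
The latter were used in {\L}ukasiewicz logic, for a different purpose, by Marra and Spada \cite{MS}.

\medskip
{\bf Paper structure overview.}
Section \ref{s:prelim} collects facts on polyhedra and denominators.
Section \ref{s:principle} characterizes satisfiability by means of continuous maps (Theorem \ref{th:principle}).
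Section \ref{s:zero} describes the finitely presented MV-algebras of satisfiability dimension zero
and proves $\PSPACE$-hardness for the others (Theorem \ref{th:hard}).
Section \ref{s:one} shows that dimension at most one is exactly the case in which a connectivity test decides satisfiability
(Theorem \ref{th:one}), and that the test runs in polynomial space.
Section \ref{s:two} proves undecidability in higher dimensions (Theorem \ref{th:undec}).
Section \ref{s:main} assembles the trichotomy, extends it to BL-algebras, and gives examples.
Section \ref{s:questions} answers the two questions of \cite{HS}.

\section{Preliminaries}
\label{s:prelim}

This section fixes notation and recalls the geometry of finitely presented MV-algebras.
We refer to \cite{CDM,Hajek,GJKO} for the algebras and to \cite{Hatcher} for topology.

Terms are built from variables using $\cdot,\to,\wedge,\vee,0,1$.
We write $\neg x$ for $x\to0$ and $x\oplus y$ for $\neg(\neg x\cdot\neg y)$.
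The symbols $+$ and $-$ denote real operations, and $a^+=\max(a,0)$.
The equations $\varphi_i\approx\psi_i$, $i\leq k$, have a common solution in $\alg{A}$ iff
the meet of all the terms $\varphi_i\to\psi_i$ and $\psi_i\to\varphi_i$ is in $\SAT(\alg{A})$.
A homomorphism $\alg{A}\to\alg{B}$ yields $\SAT(\alg{A})\subseteq\SAT(\alg{B})$.
Completeness refers to polynomial-time many-one reductions for $\NP$ and $\PSPACE$,
and to computable many-one reductions for $\Sigma_1$.

For an MV-algebra $\alg{B}$, we regard $\Max(\alg{B})$ as the compact Hausdorff space of homomorphisms
from $\alg{B}$ to the standard MV-algebra $[0,1]$, with the topology of pointwise convergence.
The \emph{truth set} $T(\varphi)$ of a term $\varphi(x_1,\dots,x_n)$ is the set of points of $[0,1]^n$ at which it has the value $1$.

A \emph{polytope} is the convex hull of a nonempty finite set of rational points of a cube $[0,1]^n$.
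A \emph{polyhedron} is a finite, possibly empty, union of polytopes.
A \emph{$\Z$-map} on a polyhedron $X$ is a map $X\to\R^k$ that agrees, on each simplex of some rational triangulation,
with an affine map having integer coefficients.
The $\Z$-maps are closed under composition, $+$, $-$, $\min$ and $\max$.
Those from $X$ to $[0,1]$ form an MV-algebra $\M(X)$. Thus
\begin{equation}\label{eq:sat}
\varphi\in\SAT(\M(X)) \quad\mbox{iff}\quad \mbox{there is a $\Z$-map } X\to T(\varphi).
\end{equation}

The least common denominator of the coordinates of a rational point $x$ is denoted $\den(x)$.
We call $x$ an \emph{$m$-point} if $\den(x)$ divides $m$. A $\Z$-map sends $m$-points to $m$-points. Put
$$\Den(X)=\{m\geq1\mid X\mbox{ contains an $m$-point}\}.$$
A rational triangulation is \emph{regular} if, for each simplex, the vectors $\den(x)(x,1)$, with $x$ ranging over its vertices,
extend to a basis of $\Z^{n+1}$.

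\begin{fact}[\cite{Mundici11}]\label{f:duality}\
\begin{itemize}
\item[(1)] The polyhedra are exactly the truth sets of terms, and a term can be computed from the polyhedron.
In particular, each subpolyhedron of $X$ is the zero set of a nonnegative $\Z$-map on $X$.
\item[(2)] The MV-algebra presented by $\theta\approx1$ is isomorphic to $\M(T(\theta))$.
Evaluation at points is a homeomorphism from $X$ onto $\Max(\M(X))$.
\item[(3)] Given finitely many subpolyhedra of $X$ and $\Z$-maps defined on them, $X$ has a regular triangulation
in which the subpolyhedra are subcomplexes and the maps are affine on simplices.
\item[(4)] A map that is affine on the simplices of a regular triangulation is a $\Z$-map
iff it sends each vertex $x$ to a $\den(x)$-point.
\end{itemize}
\end{fact}

A \emph{weighted complex} is a finite simplicial complex $K$ with a positive integer $w_v$ attached to each element $v$ of its vertex set $V$.
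We identify it with the polyhedron
$$\Bigl\{y\in\R_{\geq0}^V \Bigm| \supp y\in K,\ \sum_v w_vy_v=1\Bigr\},$$
where $\supp y=\{v\mid y_v>0\}$, and we do likewise for its simplices and subcomplexes.
Every polyhedron is isomorphic, via $\Z$-maps, to a weighted complex:
take a regular triangulation, use the denominators as weights, and apply Fact \ref{f:duality}(4).

For a polytope $C$, the set $\Den(\aff C)$ consists of the positive multiples of one number, the \emph{index} $\ind C$.
Indeed, the last coordinates of the integer vectors in the linear span of $C\times\{1\}$ form a subgroup of $\Z$.
For a simplex $\sigma$ of a weighted complex, $\Den(\sigma)$ is the additive semigroup generated by the weights of its vertices,
and $\ind\sigma$ is their greatest common divisor.
For a polyhedron $X$, let $X[d]$ be the union of all polytopes in $X$ whose index divides $d$.

\begin{lemma}\label{l:index}\
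\begin{itemize}
\item[(1)] Let $C\subseteq[0,1]^n$ be a polytope whose $R$-points span $\aff C$.
Then $\Den(C)$ contains every multiple $m\geq nR$ of $\ind C$.
\item[(2)] If $X$ is the union of polytopes $C_1,\dots,C_k$, then $X[d]$ is the union of those $C_i$ whose index divides $d$.
\item[(3)] A $\Z$-map $X\to Y$ sends $X[d]$ into $Y[d]$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Let $p_0,\dots,p_j\in C$ be $R$-points forming an affine basis of $\aff C$.
Write an $m$-point of $\aff C$ as $p_0+\sum_i t_i(p_i-p_0)$.
It remains an $m$-point when $t_i$ is changed by an integer multiple of $R/m$.
So we may assume $0\leq t_i<R/m$ for all $i$, and then the point lies in $C$.

(2) Let $C\subseteq X$ be a polytope of index dividing $d$.
It is covered by those $C_i$ for which $\dim(C\cap C_i)=\dim C$, since the other intersections are nowhere dense in $C$.
For these $i$ we have $\aff C\subseteq\aff C_i$, so $\ind C_i$ divides $d$.

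(3) Apply (2) to a triangulation on whose simplices the map is affine with integer coefficients.
The index of the image of such a simplex divides the index of the simplex.
\end{proof}

\section{Satisfiability and continuous maps}
\label{s:principle}

We now determine when a continuous map can be deformed into a $\Z$-map.
The first lemma treats a single extension step. Its main difficulty is that two maximal simplices of the target
may meet in a face of large index. The points sent to that face must then have denominators divisible by this index.

\begin{lemma}\label{l:extension}
Let $X_0\subseteq X$ be polyhedra and let $Y$ be a connected weighted complex.
Assume that $\Den(X)\subseteq\Den(Y)$, and that the index of each maximal simplex of $Y$ divides every element of $\Den(X)$.
Then every continuous $f\colon X\to Y$ that is a $\Z$-map on $X_0$ is homotopic, relative to $X_0$, to a $\Z$-map $X\to Y$.
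\end{lemma}

\begin{proof}
Choose $N$ such that, for every simplex $\tau$ of $Y$, all multiples $m\geq N$ of $\ind\tau$ belong to $\Den(\tau)$.
Only finitely many points $x\in X\setminus X_0$ have $\den(x)<N$.
For each of them, $f(x)$ can be joined by a path to a $\den(x)$-point of $Y$.
By the homotopy extension property we may deform $f$, relative to $X_0$, so that $f(x)$ is such a point, and then add $x$ to $X_0$.
We therefore assume that $X_0$ contains all points of $X$ of denominator less than $N$.

Let $V$ be the vertex set of $Y$, and let $\widehat Y$ be the set of nonzero vectors in $\R_{\geq0}^V$ whose support is a simplex of $Y$.
Radial projection retracts $\widehat Y$ onto $Y$, so it is enough to construct the homotopy in $\widehat Y$.
Call two continuous maps $X\to\widehat Y$ \emph{adjacent} if at every point their supports lie in a common simplex.
Adjacent maps are joined by the linear homotopy, which is stationary where they agree.

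\smallskip
\emph{Step 1: a $\Z$-map into $\widehat Y$.}
Let $t\geq0$ be a $\Z$-map on $X$ with zero set $X_0$.
Choose $\varepsilon>0$ such that $\max_vf_v\geq3\varepsilon$ everywhere.
For each $v$, take a $\Z$-map $q_v\geq0$ that vanishes on $\{f_v\leq2\varepsilon\}$ and is positive on $\{f_v\geq3\varepsilon\}$.
It exists because some polyhedron contains the first compact set and misses the second.
Using Fact \ref{f:duality}(3,4), extend $f|_{X_0}$ to a $\Z$-map $p\colon X\to\R_{\geq0}^V$.
The set $U=\{x\mid \max_v|p_v(x)-f_v(x)|<\varepsilon\}$ is an open neighbourhood of $X_0$. Put
$$\mu=\max_I\,\min_{v\in I}p_v,$$
where $I$ ranges over the nonempty subsets of $V$ that are not simplices; if there are none, put $\mu=0$.
Then $\mu=0$ on $X_0$ and $\mu<\varepsilon$ on $U$.
At every point, the set $\{v\mid p_v>\mu\}$ is empty or a simplex.
At points of $U$ it contains every $v$ with $q_v>0$, because for such $v$ we have $p_v>f_v-\varepsilon>\varepsilon$.

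Choose a positive integer $b$ with $bt\geq\max_vp_v$ on the compact set $X\setminus U$, and define a $\Z$-map $g$ by
$$g_v=(p_v-\mu-bt)^++\min(q_v,t).$$
It agrees with $f$ on $X_0$. Its support lies in $\{v\mid p_v>\mu\}$ on $U$, and in $\supp f$ outside $U$.
Moreover, $g_v>0$ wherever $f_v\geq3\varepsilon$.
Hence $g$ and the coordinatewise minimum of $f$ and $g$ take values in $\widehat Y$,
and this minimum is adjacent to both $f$ and $g$.

\smallskip
\emph{Step 2: a cover of $X$.}
Let $\tau_1,\dots,\tau_s$ be the maximal simplices of $Y$, and let $W=\prod_vw_v$. Define $\Z$-maps
$$a_i=\sum_{v\notin\tau_i}g_v,\qquad g'_v=(g_v-t)^+,\qquad \delta=\Bigl|1-\sum_vw_vg'_v\Bigr|.$$
We have $\min_ia_i=0$ everywhere. Since $\delta$ vanishes on the zero set of $t$, it is bounded by a constant multiple of $t$;
to see this, compare the two at the vertices of a triangulation on whose simplices both are affine.
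So there is a positive multiple $L$ of $s!\,W$ such that
$$s\delta/L\leq t\qquad\mbox{and}\qquad s\delta/L<\max_vg_v$$
everywhere. For $i=1,\dots,s$, let $X_i$ be the polyhedron on which $La_i+i\delta=\min_j(La_j+j\delta)$.
These polyhedra cover $X$. Put
$$\tau(x)=\bigcap\{\tau_i\mid 1\leq i\leq s,\ x\in X_i\}.$$
On $X_i$ we have $a_i\leq s\delta/L$, by comparison with an index $j$ for which $a_j$ vanishes.
Thus $g_v(x)\leq s\delta(x)/L$ whenever $v\notin\tau(x)$.
The map $g''$ given by $g''_v=(g_v-s\delta/L)^+$ takes values in $\widehat Y$, is adjacent to $g$, and agrees with $f$ on $X_0$. Moreover,
\begin{equation}\label{eq:supports}
\supp g'(x)\subseteq\supp g''(x)\subseteq\tau(x).
\end{equation}
In particular, $\tau(x)$ is nonempty.

Let $x\notin X_0$ be rational and $m=\den(x)$. We claim that $m\in\Den(\tau(x))$.
As $m\geq N$, it suffices to show that $\ind\tau(x)$ divides $m$.
If $x$ lies in just one of $X_1,\dots,X_s$, this is an assumption of the lemma.
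If it lies in $X_i$ and $X_j$ with $i\neq j$, then
$$m\delta(x)=\frac{L}{i-j}\,\bigl(ma_j(x)-ma_i(x)\bigr)$$
is an integer multiple of $W$. By \eqref{eq:supports},
$$m=\sum_{v\in\tau(x)}w_v\,\bigl(mg'_v(x)\bigr)\pm m\delta(x),$$
and the numbers $mg'_v(x)$ are integers. This proves the claim.

\smallskip
\emph{Step 3: a $\Z$-map into $Y$.}
Take a regular triangulation of $X$ in which $X_0,X_1,\dots,X_s$ are subcomplexes and $f|_{X_0}$ is affine on simplices.
For a vertex $x\in X_0$, put $h(x)=f(x)$; this point lies in $\tau(x)$ by \eqref{eq:supports}.
For any other vertex $x$, let $h(x)$ be a $\den(x)$-point of $\tau(x)$. Extend $h$ affinely over the simplices.
Then $h$ is a $\Z$-map, it agrees with $f$ on $X_0$, and $h(X_i)\subseteq\tau_i$ for $i=1,\dots,s$.
So $h$ takes values in $Y$ and is adjacent to $g''$.
\end{proof}

From here to the end of Section \ref{s:two}, we fix a nontrivial finitely presented MV-algebra $\alg{A}=\M(P)$,
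where $P$ is the polyhedron of a nonempty weighted complex $\Delta$ with vertex set $V$.
We also fix a term $\theta$ with $T(\theta)=P$.

\begin{definition}
Let $Q$ be a polyhedron. Its \emph{strata} $Q^\sigma$, $\sigma\in\Delta$, are defined by downward recursion:
$$Q^\sigma=\Bigl(\bigcap_{\sigma\subsetneq\tau\in\Delta}Q^\tau\Bigr)[\ind\sigma],$$
where the empty intersection is $Q$.
A continuous map $f\colon P\to Q$ is a \emph{topological solution} if, for each $\sigma\in\Delta$,
the set $f(\sigma)$ lies in a connected component $C$ of $Q^\sigma$ such that $\Den(\sigma)\subseteq\Den(C)$.
\end{definition}

Clearly $Q^\sigma=Q^\sigma[\ind\sigma]$, and $\sigma\subseteq\tau$ implies $Q^\sigma\subseteq Q^\tau$.
By Lemma \ref{l:index}(2), the strata are subcomplexes of any rational polyhedral complex with union $Q$.
In particular, each $P^\sigma$ is a subcomplex of $\Delta$.

\begin{lemma}\label{l:strata}
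Let $Q$ be a polyhedron and $\sigma,\tau\in\Delta$.
\begin{itemize}
\item[(1)] If $g$ is a $\Z$-map on $P$, the set $O$ is open in $P$, and $g(O)\subseteq Q$, then $g(O\cap\sigma)\subseteq Q^\sigma$.
\item[(2)] If $\tau\subseteq P^\sigma$, then $Q^\tau\subseteq Q^\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts go by downward induction on $\sigma$.
Let $Q'$ be the intersection of the $Q^{\sigma'}$ with $\sigma'\supsetneq\sigma$, and define $P'$ likewise.

(1) Each $x\in O\cap\sigma$ lies in a polytope $C\subseteq O\cap\sigma$ with $\aff C=\aff\sigma$.
By induction $g(C)\subseteq Q'$, so Lemma \ref{l:index}(3) gives $g(C)\subseteq Q'[\ind\sigma]$.

(2) By Lemma \ref{l:index}(2), $\tau$ is a face of a simplex $\rho\subseteq P'$ whose index divides $\ind\sigma$.
By induction $Q^\rho\subseteq Q'$. Hence $Q^\tau\subseteq Q^\rho=Q^\rho[\ind\rho]\subseteq Q'[\ind\sigma]$.
\end{proof}

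\begin{theorem}\label{th:principle}
Every $\Z$-map $P\to Q$ is a topological solution, and every topological solution is homotopic to a $\Z$-map.
Thus $\varphi\in\SAT(\alg{A})$ iff there is a topological solution $P\to T(\varphi)$.
\end{theorem}

\begin{proof}
The first statement follows from Lemma \ref{l:strata}(1) with $O=P$, since $\Z$-maps preserve $m$-points.

For the second we may assume that $Q$ is a weighted complex, because isomorphisms via $\Z$-maps preserve strata and denominators.
Let $f$ be a topological solution, and let $C_\sigma$ be the component of $Q^\sigma$ containing $f(\sigma)$.
Note that $\sigma\subseteq\tau$ implies $C_\sigma\subseteq C_\tau$.
We make $f$ a $\Z$-map on one simplex at a time, in order of nondecreasing dimension,
keeping all the inclusions $f(\tau)\subseteq C_\tau$.

Suppose that $f$ is a $\Z$-map on $\partial\sigma$. The maximal simplices of $C_\sigma$ have indices dividing $\ind\sigma$.
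So Lemma \ref{l:extension} deforms $f|_\sigma$ into a $\Z$-map, inside $C_\sigma$ and relative to $\partial\sigma$.
Let the homotopy be stationary on the simplices that do not contain $\sigma$.
Extend it over the simplices $\tau\supsetneq\sigma$, in order of dimension, by composing with a retraction of
$\tau\times[0,1]$ onto $(\tau\times\{0\})\cup(\partial\tau\times[0,1])$.
This keeps $\tau$ inside $C_\tau$ and does not disturb the simplices already treated.
\end{proof}

\section{Dimension zero}
\label{s:zero}

This section characterizes the condition $\sd(\alg{A})=0$ and shows that its failure entails $\PSPACE$-hardness. Recall that
$$\sd(\alg{A})=\min\{\dim\Max(\alg{B})\mid\alg{B}\mbox{ is an MV-algebra, }\SAT(\alg{B})=\SAT(\alg{A})\}.$$
The algebra $\alg{B}$ need not be finitely presented. Taking $\alg{B}=\alg{A}$ gives $\sd(\alg{A})\leq\dim P$.
A compact Hausdorff space has dimension at most $k$ iff every finite open cover can be shrunk to an open cover
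in which no point belongs to more than $k+1$ sets \cite{Engelking}.
One instance of this property can be expressed by equations and transferred from $\alg{B}$ to $\alg{A}$.

\begin{lemma}\label{l:dimension}
If $\sd(\alg{A})\leq k$, then there are $\Z$-maps $g\colon P\to P$ and $c\colon P\to[0,1]^V$ such that, for all $x\in P$,
$$\emptyset\neq\supp c(x)\subseteq\supp g(x)\qquad\mbox{and}\qquad|\supp c(x)|\leq k+1.$$
\end{lemma}

\begin{proof}
Take $\alg{B}$ with $\SAT(\alg{B})=\SAT(\alg{A})$ and $\dim\Max(\alg{B})\leq k$.
The term $\theta$ is satisfiable in $\alg{A}$, so it is satisfied in $\alg{B}$ by a tuple $(b_v)_{v\in V}$.
The open sets $\{h\mid h(b_v)>0\}$ cover $\Max(\alg{B})$.
Shrink them to an open cover $(U_v)$ in which no point belongs to $k+2$ sets, and shrink this to a closed cover $(F_v)$.

There is $a_v\in B$ with $h(a_v)=1$ for $h\in F_v$ and $h(a_v)=0$ for $h\notin U_v$.
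Indeed, two distinct points of $\Max(\alg{B})$ differ on some element.
A suitable unary term turns that element into one with value $1$ near the first point and $0$ near the second,
and compactness yields $a_v$ as a finite join of meets of such elements.

Let $r$ be the join of all meets of $k+2$ elements $a_v$ with distinct indices, and put $c_v=(a_v\cdot\neg r)\wedge b_v$.
In any linearly ordered quotient of $\alg{B}$, at most $k+1$ of the $a_v$ exceed $r$.
By subdirect representation, any $k+2$ of the $c_v$ therefore have meet $0$.
Each $h\in\Max(\alg{B})$ has $h(r)=0$, so $h(c_v)>0$ for $h\in F_v$.
Thus $d=\bigvee_vc_v$ lies in no maximal ideal, and some finite sum $d\oplus\dots\oplus d$ equals $1$.

We have solved in $\alg{B}$ a finite system of equations in the unknowns $b_v,c_v$. It states that $\theta(b)=1$, that $c_v\leq b_v$,
that any $k+2$ of the $c_v$ have meet $0$, and that the sum above equals $1$.
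This system also has a solution $(g,c)$ in $\alg{A}$.
\end{proof}

\begin{theorem}\label{th:zero}
The following are equivalent:
\begin{itemize}
\item[(1)] $\sd(\alg{A})=0$;
\item[(2)] there is a $\Z$-map $g\colon P\to P$ such that, on each component of $P$, some coordinate $g_v$ is everywhere positive;
\item[(3)] there is a $\Z$-map $P\to P$ with finite image;
\item[(4)] $\SAT(\alg{A})=\SAT(\alg{B})$ for a finite MV-algebra $\alg{B}$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (1) and apply Lemma \ref{l:dimension} with $k=0$.
The sets $\{c_v>0\}$ are open, disjoint, and cover $P$. Each component lies in one of them, which gives (2).

Assume (2). Every positive power of $g$ also satisfies (2), so we may assume that $g$ acts idempotently on the finite set of components.
Let $C$ be a component with $g(C)\subseteq C$, and let $g_v>0$ on $C$; then $v$ is a vertex of $C$.
We claim that $w_v$ divides the weight of every vertex of $C$.
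Otherwise, take a counterexample $u$ of least weight. Its image under $g$ is a $w_u$-point of $C$ with positive $v$-th coordinate.
Hence $w_u=\sum_zn_zw_z$, where $z$ ranges over the vertices of $C$, the $n_z$ are nonnegative integers, and $n_v\geq1$.
Each $z\neq v$ with $n_z>0$ has $w_z<w_u$, so $w_v$ divides $w_z$. Then $w_v$ divides $w_u$, a contradiction.
By the claim, the constant map from $C$ to the vertex $v$ is a $\Z$-map. Following $g$ by these constant maps gives (3).

If $F$ is the image of a map as in (3), there are $\Z$-maps in both directions between $P$ and $F$.
So (4) holds with $\alg{B}=\M(F)$. Clearly (4) implies (1).
\end{proof}

For the lower bound we use the following result.

\begin{fact}[\cite{GKMP}]\label{f:conn}
The following problem is $\PSPACE$-complete. Given a Boolean formula $\gamma$ in conjunctive normal form and two satisfying
assignments $s,t\in\{0,1\}^n$, decide whether one can pass from $s$ to $t$ through satisfying assignments, changing one bit at a time.
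\end{fact}

\begin{theorem}\label{th:hard}
If $\sd(\alg{A})\geq1$, then $\SAT(\alg{A})$ is $\PSPACE$-hard.
\end{theorem}

\begin{proof}
Let $(\gamma,s,t)$ be an instance of the above problem. Delete the clauses that contain complementary literals,
and read $\gamma$ as a term in $\wedge,\vee,\neg$.
The set $T(\gamma)$ consists of the points at which every clause has a literal of value $1$.
It is a union of faces of the cube, its vertices are the satisfying assignments, and it contains every edge joining two of them.
So the instance is positive iff $s$ and $t$ lie in the same component of $T(\gamma)$.

Put $E=\sum_vw_v$, so that each point of $P$ has a coordinate at least $1/E$.
Let $Q$ consist of the tuples $(y,(z^v)_{v\in V})$ in $P\times T(\gamma)^V$ such that
\begin{itemize}
\item for every $v$, we have $y_v\geq1/(2E)$ or $z^v=s$;
\item for some $v$, we have $z^v=t$.
\end{itemize}
A term with truth set $Q$ can be written in polynomial time, by applying $\wedge$ and $\vee$ to fixed terms, literals, and copies of $\gamma$.
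We show that it is satisfiable in $\alg{A}$ iff the instance is positive.

Suppose there is a path from $s$ to $t$ with $\ell\geq1$ steps, allowing repetitions.
Send the vertices of the regular triangulation $0<1/\ell<1/(\ell-1)<\dots<1$ to the successive assignments.
This gives a $\Z$-map $p\colon[0,1]\to T(\gamma)$ with $p(0)=s$ and $p(1)=t$. Putting
$$z^v(y)=p\bigl(\min(1,(2Ey_v-1)^+)\bigr),$$
we obtain a $\Z$-map $y\mapsto(y,(z^v(y))_v)$ from $P$ to $Q$.

Suppose the instance is negative and $(g,(z^v)_v)$ is a $\Z$-map $P\to Q$.
On each component of $P$, some $z^v$ takes the value $t$. It then omits the value $s$ on that component, so $g_v\geq1/(2E)$ there.
By Theorem \ref{th:zero}, $\sd(\alg{A})=0$, contrary to assumption.
\end{proof}

\section{Dimension one}
\label{s:one}

A topological solution selects one component of each stratum.
Here we ask when the existence of such a selection suffices for satisfiability.

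\begin{definition}
A polyhedron $Q$ is \emph{coherent} if one can choose a component $C_\sigma$ of $Q^\sigma$, for each $\sigma\in\Delta$,
so that $\Den(\sigma)\subseteq\Den(C_\sigma)$, and $C_\sigma\subseteq C_\tau$ whenever $\sigma\subseteq\tau$.
\end{definition}

By Theorem \ref{th:principle}, the truth set of a term in $\SAT(\alg{A})$ is coherent.

\begin{theorem}\label{th:one}
The following are equivalent:
\begin{itemize}
\item[(1)] $\sd(\alg{A})\leq1$;
\item[(2)] there is a topological solution $P\to P$ with image in the $1$-skeleton of $\Delta$;
\item[(3)] $\SAT(\alg{A})=\{\varphi\mid T(\varphi)\mbox{ is coherent}\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (1). Take $g$ and $c$ from Lemma \ref{l:dimension} with $k=1$, and put $f=c/\sum_vw_vc_v$.
This map takes values in the $1$-skeleton, and $f(x)$ lies in the smallest simplex containing $g(x)$.
The components of the strata $P^\sigma$ are subcomplexes, and $g$ is a topological solution. Hence $f$ is one too, and (2) holds.

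Let $f$ be as in (2), and let the components $C_\tau$ witness that $Q$ is coherent.
As they are path connected, there is a continuous map $j$ from the $1$-skeleton of $\Delta$ to $Q$
with $j(\tau)\subseteq C_\tau$ for each vertex and each edge $\tau$.
Fix $\sigma$, let $C$ be the component of $P^\sigma$ containing $f(\sigma)$, and put
$$C'=\bigcup\{C_\tau\mid\tau\in\Delta,\ \tau\subseteq C\}.$$
By Lemma \ref{l:strata}(2), $C'\subseteq Q^\sigma$.
The set $C'$ contains the image under $j$ of the connected $1$-skeleton of $C$, and each $C_\tau$ in the union meets that image.
So $C'$ is connected and contains $jf(\sigma)$. Moreover,
$$\Den(\sigma)\subseteq\Den(C)=\bigcup_{\tau\subseteq C}\Den(\tau)\subseteq\Den(C').$$
Thus $jf$ is a topological solution, and Theorem \ref{th:principle} gives (3).

Assume (3). For each $\sigma\in\Delta$, there is a connected polyhedron $\Gamma_\sigma\subseteq\sigma$ of dimension at most $1$
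that contains the vertices of $\sigma$ and has $\Den(\Gamma_\sigma)=\Den(\sigma)$.
To construct it, let $d=\ind\sigma$. For large $m$, choose an $md$-point and an $(m+1)d$-point of $\sigma$.
Their convex hull has index $d$, so by Lemma \ref{l:index}(1) it accounts for all but finitely many elements of $\Den(\sigma)$.
Add a point for each missing element, add the vertices, and join the chosen points by segments.

Put $\Gamma=\bigcup_\sigma\Gamma_\sigma$, and let $\alg{B}$ be the quotient of $\M(P)$ by the ideal of functions
that vanish on a neighbourhood of $\Gamma$. The common zero set of this ideal is $\Gamma$,
so $\Max(\alg{B})$ is homeomorphic to $\Gamma$ and has dimension at most $1$. Also $\SAT(\alg{A})\subseteq\SAT(\alg{B})$.
Conversely, let $\varphi\in\SAT(\alg{B})$ and $Q=T(\varphi)$.
Then some $\Z$-map $g$ on $P$ sends an open neighbourhood of $\Gamma$ into $Q$.
By Lemma \ref{l:strata}(1), $g(\Gamma_\sigma)$ lies in a component $C_\sigma$ of $Q^\sigma$, and $\Den(\sigma)=\Den(\Gamma_\sigma)\subseteq\Den(C_\sigma)$.
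If $\sigma\subseteq\tau$, then $\Gamma_\sigma$ meets $\Gamma_\tau$, whence $C_\sigma\subseteq C_\tau$.
So $Q$ is coherent, and $\varphi\in\SAT(\alg{A})$ by (3). This proves (1).
\end{proof}

Coherence is tested by reachability in an exponentially large graph of polytopes, as in \cite{Jerabek10,Jerabek13}.

\begin{lemma}\label{l:pspace}
For fixed $\Delta$, the set $\{\varphi\mid T(\varphi)\mbox{ is coherent}\}$ is in $\PSPACE$.
\end{lemma}

\begin{proof}
Let $\varphi$ have length $\ell$ and $n\geq1$ variables, and put $Q=T(\varphi)$.
Let $H$ be the set of affine functions on $\R^n$ with integer coefficients of absolute value at most $\ell+1$.
Their zero sets cut $[0,1]^n$ into a complex of closed cells.
By induction, each subterm is affine on each cell, with integer coefficients bounded by its length. So $Q$ is a subcomplex.

By Cramer's rule, the vertices of the cells have denominators at most $R=n!(\ell+1)^n$.
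The barycentre of a maximal affinely independent set of vertices of a cell lies in its relative interior
and has denominator at most $(n+1)R^{n+1}$.
We use each point of the cube within this bound as a name, of polynomial length, for the cell containing it in its relative interior.

The set $H$ can be enumerated in polynomial space.
By comparing the signs of its members at two points, we can decide whether the cell of one is a face of the cell of the other.
We can also select at most $n$ equations defining the affine hull of a cell.
Whether the index of the cell divides a given number is then a question of solving linear equations over $\Z$,
which takes polynomial time \cite{Schrijver}. A cell lies in $Q$ iff $\varphi$ has the value $1$ at its name.

By Lemma \ref{l:index}(2), a cell lies in $Q^\sigma$ iff it is a face of a cell of index dividing $\ind\sigma$
that lies in $Q$ and in all $Q^\tau$ with $\tau\supsetneq\sigma$.
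This recursion has constant depth, so it runs in polynomial space.
By Savitch's theorem, we can also decide in polynomial space whether two cells lie in the same component of $Q^\sigma$.
We may therefore run through all choices of the components $C_\sigma$, each named by a cell, and test the required inclusions between them.

It remains to test $\Den(\sigma)\subseteq\Den(C_\sigma)$.
The component $C_\sigma$ contains a cell whose index divides $\ind\sigma$.
By Lemma \ref{l:index}(1), only the numbers $m<nR^{n+1}$ need to be checked.
For each of them, we enumerate all $m$-points of the relevant cubes.
\end{proof}

\section{Higher dimensions}
\label{s:two}

When $\sd(\alg{A})\geq2$, we shall find a simplex of dimension at least two that cannot be dispensed with.
We replace it by a complex that can serve in its place just when a given word is trivial in a group.
Two facts from group theory are needed.

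\begin{fact}\label{f:groups}\
\begin{itemize}
\item[(1)] There is a finitely presented torsion-free group $G$ whose word problem is $\Sigma_1$-complete.
\item[(2)] If a subgroup $H$ of a free product $G_1*\dots*G_r$ is generated by fewer than $r$ elements,
then for some $i$ it meets every conjugate of $G_i$ trivially.
\end{itemize}
\end{fact}

For (1), take Boone's group for a machine with a $\Sigma_1$-complete halting problem \cite[Chapter 12]{Rotman}.
It is obtained from free groups by free products and HNN extensions, so it is torsion-free.
Part (2) follows from the theorems of Kurosh and Grushko \cite{LS}: each $i$ for which the conclusion fails contributes
a nontrivial factor to a free product decomposition of $H$, and the number of such factors is at most the rank of $H$.
Fix $G$ as in (1).

\begin{lemma}\label{l:cell}
Let $e\in\Delta$ have dimension $k\geq2$, and let $\Delta_0$ be a subcomplex of $\Delta$ that contains $S=\partial e$ but not $e$.
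From a word $u$ in the generators of $G$, one can compute a finite connected simplicial complex $N_u$ with $N_u\cap\Delta_0=S$ such that:
\begin{itemize}
\item[(1)] if $u=1$ in $G$, then the inclusion $S\to N_u$ is null-homotopic;
\item[(2)] if $u\neq1$ in $G$, then for each continuous $f\colon P\to\Delta_0\cup N_u$ there is a continuous $f'\colon P\to\Delta_0$
that agrees with $f$ on $f^{-1}(\Delta_0)$ and sends $f^{-1}(N_u)$ into $S$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $r$ such that the fundamental group of each component of $P$ is generated by fewer than $r$ elements.
Let $G_1,\dots,G_r$ be copies of $G$, and let $u_i$ be the copy of $u$ in $G_i$.
Let $K$ be the wedge of the presentation complexes of these groups and of $r$ circles $a_1,\dots,a_r$.
Form $K_u$ by attaching a disc to $K$ along each loop $a_iu_i^{-1}$.
Then $\pi_1(K_u)=G_1*\dots*G_r$, and $a_i$ represents $u_i$.

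Let $s_1,\dots,s_r$ be copies of the sphere $S$. Fix a based map $\omega\colon S\to K\vee s_1\vee\dots\vee s_r$ representing
$$\sum_{i=1}^r\,(a_i\cdot s_i-s_i),$$
where the dot is the action of $\pi_1$ on $\pi_{k-1}$.
For $k=2$, this expression means the product of the commutators $a_is_ia_i^{-1}s_i^{-1}$.
Let $N_u$ be the mapping cylinder of $\omega$, viewed as a map into $K_u\vee s_1\vee\dots\vee s_r$, with $S$ as its free end.

Properties (1) and (2) are invariant under homotopy equivalence of $N_u$ relative to $S$.
Apart from the $r$ discs, the construction does not depend on $u$.
We replace the fixed part, once and for all, by an equivalent finite simplicial complex containing $S$ (cf.~\cite[Section 2.C]{Hatcher}),
and fix edge loops representing the generators. Triangulated discs can then be attached effectively.
It thus suffices to verify (1) and (2) for the mapping cylinder.

If $u=1$, every $a_i$ is trivial in $\pi_1(K_u)$, so $\omega$ is null-homotopic in $K_u\vee s_1\vee\dots\vee s_r$. This proves (1).

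Let $u\neq1$, and put $Z=\Delta_0\cup N_u$. Collapsing the spheres $s_i$ to the base point makes $\omega$ null-homotopic.
Hence the collapse extends to a map $\kappa\colon Z\to K_u$ sending $\Delta_0$ to the base point.
We define $f'$ separately on each component $P_0$ of $P$.
Let $H$ be the image of $\pi_1(P_0)$ under $\kappa f$, transported to the base point.
Let $\widetilde K\to K_u$ be the covering corresponding to $H$, and let $F$ be its fibre over the base point.
Take $i$ as in Fact \ref{f:groups}(2). Since $u_i$ has infinite order, no nonzero power of it lies in a conjugate of $H$.
So $a_i$ acts on $F$ without finite orbits, and there is a function $n\colon F\to\Z$ with
$$n(ta_i)=n(t)+1\qquad\mbox{for all }t\in F.$$

Pull the covering back along $\kappa$, obtaining $\widetilde Z\to Z$.
As $\kappa f|_{P_0}$ lifts to $\widetilde K$, the map $f|_{P_0}$ has a lift $\widetilde f\colon P_0\to\widetilde Z$.
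The space $\widetilde Z$ consists of
\begin{itemize}
\item the space $\widetilde K$, with spheres $s_{1,t},\dots,s_{r,t}$ attached at each $t\in F$;
\item disjoint copies of $\Delta_0$;
\item for each $t\in F$, a cylinder $S\times[0,1]$, with one end attached by the lift $\omega_t$ of $\omega$ based at $t$,
and the other identified with $S$ in a copy of $\Delta_0$.
\end{itemize}
Define $\beta\colon\widetilde Z\to\Delta_0$ as follows. On the copies of $\Delta_0$, it is the covering projection.
It sends $\widetilde K$, and all spheres $s_{j,t}$ with $j\neq i$, to the base point of $S$.
On $s_{i,t}$, it is a based map to $S$ of degree $n(t)$.
The lift at $t$ of $a_i\cdot s_i$ runs over the sphere $s_{i,ta_i}$, so $\beta\omega_t\colon S\to S$ has degree $n(ta_i)-n(t)=1$.
It is therefore homotopic to the identity, and the homotopy extends $\beta$ over the corresponding cylinder, with values in $S$.
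The map $f'=\beta\widetilde f$ is as required.
\end{proof}

\begin{theorem}\label{th:undec}
If $\sd(\alg{A})\geq2$, then $\SAT(\alg{A})$ is $\Sigma_1$-complete.
\end{theorem}

\begin{proof}
The problem is in $\Sigma_1$: search for terms $\psi_1,\dots,\psi_n$ such that $\varphi(\psi_1,\dots,\psi_n)$ equals $1$ on $P$,
a decidable condition. For hardness, we reduce the word problem of $G$.

Consider the subcomplexes of $\Delta$ that contain the $1$-skeleton and the image of some topological solution $P\to P$.
The complex $\Delta$ is one of them. Let $\Delta_1$ be a minimal one, with a topological solution $f_1$ as witness.
By Theorem \ref{th:one}, $\Delta_1$ has a maximal simplex $e$ of dimension at least $2$.
Let $\Delta_0$ consist of all simplices of $\Delta_1$ except $e$. It still contains the $1$-skeleton, so
\begin{equation}\label{eq:minimal}
\mbox{no topological solution $P\to P$ has its image in $\Delta_0$.}
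\end{equation}

Given a word $u$, form $Z=\Delta_0\cup N_u$ by Lemma \ref{l:cell}.
We enlarge $Z$ to a weighted complex whose strata and denominators match those of $P$.
For a simplex $z$ of $Z$, put $\lambda(z)=z$ if $z\in\Delta_0$, and $\lambda(z)=e$ otherwise. The map $\lambda$ preserves inclusion.
Give every vertex of $Z$ the weight $\prod_{v\in V}w_v$. For $z\in Z$ and $\rho\in\Delta$ with $\lambda(z)\subseteq\rho$, put
$$\langle z,\rho\rangle=z\cup\{(z,v)\mid v\mbox{ is a vertex of }\rho\},$$
where $(z,v)$ is a new vertex of weight $w_v$.
Let $Q$ be the weighted complex formed by these simplices and their faces. It is computable from $u$ and contains $Z$.
The simplex $\langle z,\rho\rangle$ has the same index and the same set $\Den$ as $\rho$.

For a subcomplex $X$ of $\Delta$, let $X^\sharp$ be the union of all $\langle z,\rho\rangle$ with $\rho\in X$. Then $\Delta^\sharp=Q$, and
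$$X^\sharp[d]=(X[d])^\sharp,\qquad X^\sharp\cap Y^\sharp=(X\cap Y)^\sharp.$$
The first identity follows from Lemma \ref{l:index}(2).
For the second, note that $\langle z,\rho\rangle\cap\langle z,\rho'\rangle=\langle z,\rho\cap\rho'\rangle$.
For $z\neq z'$, the intersection of $\langle z,\rho\rangle$ and $\langle z',\rho'\rangle$ is $z''=z\cap z'$;
if nonempty, it lies in $\langle z'',\lambda(z'')\rangle$, and $\lambda(z'')\subseteq\rho\cap\rho'$.
Downward induction now gives $Q^\sigma=(P^\sigma)^\sharp$ for all $\sigma\in\Delta$.

Let $C$ be a component of $P^\sigma$, and put
$$Z_C=\bigcup\{z\in Z\mid\lambda(z)\subseteq C\}=
\begin{cases}(\Delta_0\cap C)\cup N_u&\mbox{if }e\subseteq C,\\ \Delta_0\cap C&\mbox{otherwise.}\end{cases}$$
This subset of $C^\sharp$ is connected, since $\Delta_0$ contains the $1$-skeleton and $N_u$ is connected.
It meets each $\langle z,\rho\rangle$ with $\rho\subseteq C$, so $C^\sharp$ is connected.
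Distinct components $C$ give disjoint sets $C^\sharp$. Hence these sets are exactly the components of $Q^\sigma$.
Every $\rho\in\Delta$ occurs in a simplex $\langle\{v\},\rho\rangle$, with $v$ a vertex of $\rho$, so $\Den(C^\sharp)=\Den(C)$.

Suppose $u=1$. By Lemma \ref{l:cell}(1), the identity of $\Delta_0$ extends to a continuous map $j\colon\Delta_1\to Z$ with $j(e)\subseteq N_u$.
For each $C$ as above, $j(\Delta_1\cap C)\subseteq Z_C\subseteq C^\sharp$. So $jf_1\colon P\to Q$ is a topological solution.

Suppose $u\neq1$ and $g\colon P\to Q$ is a topological solution.
Let $\nu\colon Q\to Z$ be a simplicial retraction sending each new vertex $(z,v)$ to a vertex of $z$.
Apply Lemma \ref{l:cell}(2) to $f=\nu g$, obtaining $f'\colon P\to\Delta_0$.
For each $\sigma$, there is a component $C$ of $P^\sigma$ with $g(\sigma)\subseteq C^\sharp$ and $\Den(\sigma)\subseteq\Den(C)$.
Then $f(\sigma)\subseteq Z_C$. For $x\in\sigma$, either $f'(x)=f(x)\in\Delta_0\cap C$, or else $e\subseteq C$ and $f'(x)\in\partial e$.
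In both cases $f'(x)\in C$. Thus $f'$ is a topological solution $P\to P$, contradicting \eqref{eq:minimal}.

Compute a term $\varphi_u$ with truth set $Q$. By Theorem \ref{th:principle}, $\varphi_u\in\SAT(\alg{A})$ iff $u=1$ in $G$.
\end{proof}

\section{The trichotomy}
\label{s:main}

We collect the results, extend them to BL-algebras, and determine how many generators each case requires.

\begin{theorem}\label{th:main}
Let $\alg{A}$ be a nontrivial finitely presented MV-algebra or BL-algebra. Then $\SAT(\alg{A})$ is
\begin{itemize}
\item[(1)] $\NP$-complete if $\sd(\alg{A})=0$;
\item[(2)] $\PSPACE$-complete if $\sd(\alg{A})=1$;
\item[(3)] $\Sigma_1$-complete if $\sd(\alg{A})\geq2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\alg{A}$ be an MV-algebra. In case (1), Theorem \ref{th:zero} gives a finite algebra with the same satisfiable terms,
so $\SAT(\alg{A})\in\NP$. Satisfiability is $\NP$-hard in every nontrivial $\FLew$-algebra \cite[Section 7]{HS}.
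Case (2) follows from Theorem \ref{th:hard}, Theorem \ref{th:one} and Lemma \ref{l:pspace}. Case (3) is Theorem \ref{th:undec}.

Let $\alg{A}$ be a BL-algebra, and let $\alg{A}'$ be the MV-algebra with the same presentation.
There is a canonical homomorphism $\alg{A}\to\alg{A}'$.
In a BL-algebra, double negation is an endomorphism whose image is an MV-algebra \cite{CT}.
So sending each generator $x$ to $\neg\neg x$ defines a homomorphism $\alg{A}'\to\alg{A}$.
Hence $\alg{A}'$ is nontrivial and $\SAT(\alg{A})=\SAT(\alg{A}')$. In particular, $\sd(\alg{A})$ is defined and equals $\sd(\alg{A}')$.
\end{proof}

\begin{corollary}
Let $\alg{A}$ be as in Theorem \ref{th:main}. If $\SAT(\alg{A})$ is decidable, then it is in $\PSPACE$.
Unless $\NP=\PSPACE$, it is in $\NP$ iff it is the satisfiability problem of a finite MV-algebra.
\end{corollary}

Nontrivial finite MV-algebras and finitely generated free MV-algebras fall under case (1). The other two cases also occur.

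\begin{example}{\rm
The MV-algebra presented by $x^2\approx0$ and $(\neg x)^3\approx0$ is $\M([1/3,1/2])$.
A $\Z$-map from this interval to itself with finite image would be constant.
Its value would be both a $2$-point and a $3$-point, hence an integer, which is impossible.
So the satisfiability dimension is $1$, and satisfiability is $\PSPACE$-complete.}
\end{example}

\begin{example}\label{ex:tetra}{\rm
Let $P\subseteq[0,1]^3$ be the boundary of the tetrahedron
$$x\geq1/5,\qquad y\geq1/7,\qquad z\geq1/11,\qquad x+y+z\leq1/2.$$
Its four facets have the indices $5,7,11,2$. So for each of these primes $p$, the set $P[p]$ is the corresponding facet.
Take a regular triangulation of $P$. For each of its triangles $\sigma$, the stratum $P^\sigma$ is the facet containing $\sigma$.
A topological solution $P\to P$ therefore maps each facet into itself.
It is linearly homotopic to the identity of the sphere $P$, and so it is surjective.
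By Theorem \ref{th:one}, $\sd(\M(P))=2$. Satisfiability in this three-generated algebra is undecidable.}
\end{example}

\begin{proposition}
If $\alg{A}$ is as in Theorem \ref{th:main} and is generated by two elements, then $\SAT(\alg{A})\in\PSPACE$.
\end{proposition}

\begin{proof}
We may assume $\alg{A}=\M(P)$ with $P\subseteq[0,1]^2$. Fix a regular triangulation; all its triangles lie in $P[1]$.
Let $C_\sigma$ be the component of $P^\sigma$ containing $\sigma$.
By downward induction $P[1]\subseteq P^\sigma$, so $C_\sigma$ contains every component of $P[1]$ that meets $\sigma$.
Send each component of $P[1]$ to one of its vertices, and fix the vertices outside $P[1]$.
Send each remaining edge $\sigma$ to a path in the $1$-skeleton of $C_\sigma$ joining the images of its ends.
This is a topological solution with image in the $1$-skeleton, so Theorem \ref{th:one} and Lemma \ref{l:pspace} apply.
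\end{proof}

\section{Two questions on other algebras}
\label{s:questions}

The paper \cite{HS} ends with two questions, and both have short affirmative answers.
The first asks whether $\SAT(R^\ast)$ is decidable for each decidable set $R$ of primes,
where $R^\ast$ is the subalgebra of the standard MV-algebra generated by $\{1/p\mid p\in R\}$.

\begin{proposition}\label{p:primes}
For every set $R$ of primes, $\SAT(R^\ast)$ is Turing equivalent to $R$.
\end{proposition}

\begin{proof}
The reduction of $R$ to $\SAT(R^\ast)$ is in \cite[Section 6]{HS}.
If $R$ is finite, so is $R^\ast$, and both sets are decidable. Let $R$ be infinite.
Call a number \emph{good} if it is a product, possibly empty, of distinct primes from $R$.
A rational point of a cube has all its coordinates in $R^\ast$ iff its denominator is good.
Given $\varphi$, write $T(\varphi)$ as a union of polytopes and compute their indices.
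If a polytope contains a point of good denominator, its index divides that denominator and is good.
Conversely, if its index $d$ is good, Lemma \ref{l:index}(1) provides a $dp$-point for every sufficiently large $p\in R$, and $dp$ is good.
So $\varphi\in\SAT(R^\ast)$ iff one of the indices is good.
\end{proof}

Since $\Max(R^\ast)$ is a point, this also shows that Theorem \ref{th:main} fails without the assumption of finite presentation.

The second question asks for a greatest satisfiability problem among nontrivial $\FLew$-algebras.
It is settled by the usual derivation of joint consistency from interpolation.

\begin{proposition}
There is a nontrivial $\FLew$-algebra $\alg{U}$ such that $\SAT(\alg{B})\subseteq\SAT(\alg{U})$ for every nontrivial $\FLew$-algebra $\alg{B}$.
\end{proposition}

\begin{proof}
List the terms that are satisfiable in some nontrivial $\FLew$-algebra, renaming variables so that no two of them share a variable.
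Let $\alg{U}$ be presented by setting all these terms equal to $1$.
If $\alg{U}$ is trivial, there is a minimal inconsistent finite set $\{\varphi_1,\dots,\varphi_k\}$ of listed terms, and $k\geq2$.
By the local deduction theorem \cite{GJKO}, the term $\varphi_1^n\to\neg(\varphi_2^n\cdots\varphi_k^n)$ is an $\FLew$-tautology for some $n$.
By Craig interpolation for $\FLew$ \cite{OK}, it has an interpolant without variables, which is equivalent to $0$ or to $1$.
In the first case $\varphi_1$ is inconsistent, and in the second $\{\varphi_2,\dots,\varphi_k\}$ is. Both contradict minimality.
\end{proof}

\section{Conclusion and further research}

In nontrivial finitely presented MV-algebras and BL-algebras, the complexity of term satisfiability is governed by the satisfiability dimension.
In dimension zero, it is enough to evaluate the term in a finite algebra.
In dimension one, satisfiability amounts to a connectivity test on the truth set.
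In higher dimensions, it encodes the word problem for groups.
For MV-algebras, none of these differences shows in the complexity of tautologousness or of positive satisfiability.

\bigskip
\noindent{\bf Unsolved problems.}
\begin{itemize}
\item Can one decide, from a finite presentation of a nontrivial MV-algebra $\alg{A}$, whether $\sd(\alg{A})\leq1$?
\item Which complexities occur for $\SAT(\alg{A})$ when $\alg{A}$ is a finitely presented MTL-algebra or $\FLew$-algebra?
\end{itemize}

\end{document}
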